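# The minimax risk of density estimation under derivative constraints at many points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate, at a point, a density on $\mathbb R^d$ of known Hölder smoothness $\beta>1$. Some of its derivatives are known exactly on a compact set containing the point. Suppose first that these are the derivatives of orders $1$ to $k$. If $d=1$ or $\beta\le 2k+1$, we determine the order of the minimax mean squared error for every such set, in terms of the volume growth of a chain metric. The result is uniform over subsets of a fixed cube, and this uniform statement fails for all other $d$ and $\beta$. Under the same condition we characterise the sets that allow the parametric rate and construct an efficient estimator. Next, for all $d$, $\beta$ and $1\le j<\beta$, we find the order of the smallest risk that can be reached when the derivatives of order $j$ are known at $m$ points fixed in advance. Until the parametric rate is reached, the best points multiply the effective sample size by $m^{d(1-j/\beta)}$, by $m/(\log m)^{1+1/(\beta-j)}$ or by $m$, according as $d(\beta-j)$ is less than, equal to or greater than $\beta$.

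## 1 Introduction

Let $X_1,\dots,X_n$ be independent with a density $f$ on $\mathbb R^d$ of Hölder smoothness $\beta>1$. The minimax mean squared error for $f(0)$ has order $n^{-2\beta/(2\beta+d)}$; see Stone (1980). Müller and Wefelmeyer (2014) ask what is gained from pointwise constraints on the derivatives of $f$. For $d=1$ and constraints at the point $0$, they correct a kernel estimator by weighted estimators of zero. For a fixed density, this can reduce the constant in front of the usual rate. Their approach is modelled on the efficient use of moment constraints by Levit (1975). Moment constraints themselves have no first-order effect on kernel estimators; see Zhang (1998).

We ask how much pointwise constraints are worth when any estimator may be used and the constraints may hold at any number of points. It turns out that they can change the rate, and that the position of the points matters as much as their number.

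Suppose the derivatives of orders $1,\dots,k$ are known on a compact set $E$ containing $0$. A step from $y$ to $z$ within $E$ is given the cost $|y-z|^\beta$. Consider the points that can be reached from $0$ at total cost less than $h^\beta$, and let $V(h)$ be the volume of their $h$-neighbourhood. Theorem 1 shows that, if $d=1$ or $\beta\le 2k+1$, the minimax risk has order $h_n^{2\beta}$ with

$$h_n=\inf\{h>0: nh^{2\beta}V(h)\ge 1\}.$$

No regularity of $E$ is needed, and $E$ may vary with $n$ inside a fixed cube. The formula has some unexpected consequences. A single convergent sequence of known critical points can improve the exponent of the rate. If the gradient is known on a von Koch curve, the exponent is a *discontinuous* function of $\beta$. Under the same condition on $d$ and $\beta$, Theorem 2 says when $f(0)$ can be estimated at the parametric rate and gives a counterpart of Levit's efficiency result.

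Suppose now that the derivatives of order $j$ can be obtained at $m$ points of our choice, fixed before sampling. Theorem 3 shows, for all $d$, $\beta$ and $1\le j<\beta$, that the smallest attainable risk has order

$$\frac1n+\big(nG(m)\big)^{-2\beta/(2\beta+d)},\qquad 
G(m)=\begin{cases} m^{d(1-j/\beta)}, & d(\beta-j)<\beta,\\ m/(\log m)^{1+1/(\beta-j)}, & d(\beta-j)=\beta,\\ m, & d(\beta-j)>\beta.\end{cases} \tag{1}$$

This order is attained by points on a tree whose trunk is sampled more finely than its twigs. The lower bound with $j=1$ applies to all constraints of the type considered by Müller and Wefelmeyer, imposed at any $m$ points.

The closest statistical work on derivative information at many points concerns regression. Hall and Yatchew (2007) show that noisy derivative data, from a design spread over the whole domain, allow local averages to be replaced by nonlocal ones, and that this improves rates. Our estimators use the same principle. Dai (2022) obtains minimax rates with derivative data in tensor product spaces. These papers do not treat arbitrary constraint sets or the best placement of exact values. Donoho and Liu (1991) reduce minimax problems for linear functionals over convex models to a modulus of continuity. In their terms, our task is to evaluate that modulus.

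Two geometric ideas come from elsewhere. The first is that a function need not be constant on a connected set of critical points. This is due to Whitney (1935); see Norton (1989) for quasi-arcs and Aliaga et al. (2021) for a metric characterisation in the $C^1$ case. We use Whitney's extension theorem in the manner of this literature. Chain costs of our form also appear in Howard and Newman (1997). The second idea is the dyadic tree of branched transport; see Xia (2003) and Bernot, Caselles and Morel (2009). The threshold in (1) can be written $j/\beta=1-1/d$, and $1-1/d$ is the critical exponent of that theory. Our lower bound for (1) is proved directly, with box splines and a minimal spanning tree.

Section 2 states the results and gives examples. Section 3 contains the proofs.

## 2 Results

Fix $\beta>1$ and let $r$ be the largest integer strictly below $\beta$. Let $\|g\|_\beta$ be the smallest $B$ such that $|D^\nu g|\le B$ for $|\nu|\le r$ and $|D^\nu g(y)-D^\nu g(z)|\le B|y-z|^{\beta-r}$ for $|\nu|=r$. We write $|D^ig|=\max_{|\nu|=i}|D^\nu g|$, and $|A|$ for the Lebesgue measure of a set $A$.

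Let $\mathcal F$ be the class of densities on $\mathbb R^d$ with $\|f\|_\beta\le L$. Fix an everywhere positive $f_0\in\mathcal F$ with $\|f_0\|_\beta<L$. Put $Q=[-1,1]^d$. A *constraint set* is a closed set $E$ with $0\in E\subset Q$. For $1\le j\le k\le r$, call $g$ *$(j,k)$-flat on $E$* if $D^\nu g=0$ on $E$ for $j\le|\nu|\le k$. The model and its minimax risk are

$$\mathcal F_{j,k}(E)=\{f\in\mathcal F: f-f_0\text{ is $(j,k)$-flat on }E\},\qquad 
R_n^{j,k}(E)=\inf_T\sup_{f\in\mathcal F_{j,k}(E)}\mathbb E_f\,(T-f(0))^2 .$$

The density $f_0$ serves only to supply consistent values for the known derivatives. Unless stated otherwise, the positive constants $c$, $C$ and those implied by $\asymp$ depend only on $d,\beta,L,f_0$. In particular, they do not depend on $E$ or $n$.

Let $K$ be a bounded kernel that vanishes outside the open unit ball, has integral one, and has zero moments of orders $1,\dots,r$. Let $\hat f_h$ be the corresponding kernel estimator with bandwidth $h$. Choose any member $f_*$ of the model. For points $y_i$ and weights $w_i$ set

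$$T=f_*(0)+\sum_{i=1}^N w_i\big(\hat f_h(y_i)-f_*(y_i)\big). \tag{2}$$

The first two lemmas are standard bounds in the form we need.

**Lemma 1.** *Let $y_1,\dots,y_N$ have mutual distances at least $2h$, and let $|w_i|\le B/N$. For $f\in\mathcal F$ and $g=f-f_*$,*

$$\mathbb E_f(T-f(0))^2\le 2\Big(\sum_{i=1}^N w_ig(y_i)-g(0)\Big)^2+CB^2\Big(h^{2\beta}+\frac1{nNh^d}\Big).$$

**Lemma 2.** *Let $g$ be $(j,k)$-flat on a constraint set $E$, with $\|g\|_\beta\le B$ and $n\int g^2\le B$. Then $R_n^{j,k}(E)\ge c_B\,g(0)^2$, where $c_B>0$ depends only on $B,d,\beta,L,f_0$.*

For $y,z\in E$ introduce the *chain metric*

$$\rho(y,z)=\inf\Big\{\sum_{i=1}^M|z_i-z_{i-1}|^\beta:\ M\ge1,\ z_0=y,\ z_M=z,\ z_i\in E\Big\}.$$

It is a pseudometric with $\rho(y,z)\le|y-z|^\beta$. Set

$$E_h=\{y\in E:\rho(0,y)<h^\beta\},\qquad U_h=\{z:\operatorname{dist}(z,E_h)<h\},\qquad V(h)=|U_h|,$$

and $h_n=h_n(E)=\inf\{h>0:nh^{2\beta}V(h)\ge1\}$. The function $V$ is nondecreasing, and $V(h)\ge ch^d$. Hence $0<h_n\le Cn^{-1/(2\beta+d)}$.

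**Lemma 3.** *Let $g$ be $(1,k)$-flat on $E$, and let $y,z\in E$.*

*(a) If $\beta\le2k+1$, then $|g(y)-g(z)|\le C\|g\|_\beta\,\rho(y,z)$.*

*(b) If $d=1$ and $[y,z]$ contains more than $r$ points of $E$, then $\int_y^z|g'|\le C\|g\|_\beta\,\rho(y,z)$.*

**Theorem 1.** *Let $1\le k\le r$.*

*(a) For all $n$ and all constraint sets $E$ we have $R_n^{1,k}(E)\ge c\,h_n(E)^{2\beta}$.*

*(b) If $d=1$ or $\beta\le2k+1$, then for all $n$ and all constraint sets $E$,*

$$R_n^{1,k}(E)\asymp h_n(E)^{2\beta}.$$

*This order is attained by an estimator (2) with equal weights.*

*(c) If $d\ge2$ and $\beta>2k+1$, then $\sup_E R_n^{1,k}(E)/h_n(E)^{2\beta}\to\infty$ as $n\to\infty$.*

**Remark 1.** (Which derivatives matter.) The condition in (b) always holds for $k=r$. Whenever it holds for a smaller $k$, knowing the derivatives of orders above $k$ therefore changes the risk by at most a constant factor. The first derivative suffices on the line for every $\beta$. The gradient suffices in every dimension for $\beta\le3$. □

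**Example 1.** (A sequence of points.) Let $d=1$ and $a>0$. Suppose $f'$ is known on $E=\{0\}\cup\{i^{-a}:i\ge1\}$. Summing the $\beta$-th powers of the gaps gives $\rho(0,y)\asymp y^{\beta'}$ with $\beta'=\beta+(\beta-1)/a$. Hence $V(h)\asymp h^{\beta/\beta'}$ for small $h$, and the risk has order $n^{-2\beta'/(2\beta'+1)}$. Here the constants also depend on $a$. The constraints act as if the smoothness had been raised from $\beta$ to $\beta'$. □

**Example 2.** (A jump in the exponent.) Let $d=2$ and $1<\beta\le3$. Suppose the gradient is known on the von Koch curve from $0$ to $(1,0)$. The curve has a parametrisation $\kappa$ on $[0,1]$ with $|\kappa(t)-\kappa(t')|\asymp|t-t'|^{1/s}$, where $s=\log4/\log3$.

If $\beta\le s$, subadditivity of $t^{\beta/s}$ gives $\rho(y,z)\asymp|y-z|^\beta$, so $V(h)\asymp h^2$. If $\beta>s$, fine subdivisions give $\rho=0$, so $V(h)\asymp h^{2-s}$ for small $h$. Thus

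$$R_n^{1,1}(E)\asymp\begin{cases}n^{-2\beta/(2\beta+2)},&1<\beta\le s,\\ n^{-2\beta/(2\beta+2-s)},&s<\beta\le3.\end{cases}$$

Up to $\beta=s$ the constraints have no effect on the rate. At that value the exponent jumps from about $0.56$ to about $0.77$. □

Next we consider the parametric rate. Put $Z=\{y\in E:\rho(0,y)=0\}$. Let $\mathcal C$ be the algebra of continuous functions $u$ on $E$ with $u(y)=u(z)$ whenever $\rho(y,z)=0$. Let $\mathcal B$ be the $\sigma$-field it generates. Suppose $|Z|>0$. For a positive continuous function $q$ on $E$, let $1/\bar q$ be the conditional expectation of $1/q$ given $\mathcal B$, under the uniform distribution on $E$. Define

$$b(q)=1-\int_Eq+\int_{E\setminus Z}\bar q,\qquad I(q)=\int_Z\frac1q+\frac{|Z|^2}{b(q)},$$

the latter when $b(q)>0$. Note that $b(f_0)>0$.

**Theorem 2.** *Let $1\le k\le r$, and assume $d=1$ or $\beta\le2k+1$. Fix a constraint set $E$. If $|Z|=0$, then $nR_n^{1,k}(E)\to\infty$. If $|Z|>0$, then $nR_n^{1,k}(E)$ is bounded. In the second case there is an estimator of $f(0)$, constructed from the data and the model alone, that is regular and efficient at $f_0$ in $\mathcal F_{1,k}(E)$. It is asymptotically normal at rate $n^{-1/2}$, with variance $1/I(f_0)$.*

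Any positive member of the model with norm less than $L$ can take the role of $f_0$, so the estimator is efficient at all such densities.

We turn to the best choice of $m$ points, now for derivatives of any order. The lower bound rests on the following proposition, in which $G$ is the function in (1).

**Proposition 1.** *Let $1\le j\le r$ and $m\ge2$. Let $E\subset\mathbb R^d$ contain $0$ and have at most $m$ points. Then there is a function $g$ that is $(j,r)$-flat on $E$ and satisfies*

$$g(0)=1,\qquad\|g\|_\beta\le C,\qquad\int g^2\le C\,G(m).$$

**Theorem 3.** *Let $1\le j\le k\le r$. For all $n\ge1$ and $m\ge2$,*

$$\inf_E R_n^{j,k}(E)\asymp\frac1n+\big(nG(m)\big)^{-2\beta/(2\beta+d)},$$

*where the infimum is over all constraint sets with at most $m$ points. This order is attained by points on a dyadic tree and an estimator of the form (2).*

**Example 3.** (Tree and grid; $\beta=2$.) Let $j=k=1$. Then $G(m)$ equals $m^{1/2}$ on the line, $m/(\log m)^2$ in the plane, and $m$ for $d\ge3$.

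For comparison, take the grid $E=Q\cap\delta\mathbb Z^d$ with $\delta\le1$, which has $m\asymp\delta^{-d}$ points. Here $\rho(0,y)\asymp\delta|y|$, and Theorem 1 gives a risk of order

$$n^{-1}+\min\{n^{-4/(4+d)},\,(nm)^{-2/(2+d)}\}.$$

For $d=3$, the grid does not improve the rate until $m$ exceeds the order $n^{3/7}$, and it needs $m\asymp n^{3/2}$ for the parametric rate. The tree improves the rate as soon as $m\to\infty$, and it reaches the parametric rate with $m\asymp n^{3/4}$. □

**Remark 2.** (Scope.) Any linear constraints on the derivatives of orders $j,\dots,r$ at points of $E$, if satisfied by $f_0$, define a model containing $\mathcal F_{j,r}(E)$. The lower bounds in Theorems 1 and 3 therefore extend to them. These two theorems give orders of magnitude, not sharp constants. We do not claim a formula for arbitrary $E$ when $j\ge2$, or in the case of Theorem 1(c). Theorem 3 does not cover random or sequential choices of the points. □

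## 3 Proofs

We use Whitney's extension theorem in the form given by Stein (1970), Chapter VI, Theorem 4.

(W) *Let $A\subset\mathbb R^d$ be closed. Let $P_y$, $y\in A$, be polynomials of degree at most $r$ with*

$$|D^\nu P_y(y)|\le B,\qquad|D^\nu(P_y-P_z)(z)|\le B|y-z|^{\beta-|\nu|}\qquad(y,z\in A,\ |\nu|\le r).$$

*Then there is $g$ with $\|g\|_\beta\le CB$ whose Taylor polynomial of degree $r$ at each $y\in A$ is $P_y$. The constant does not depend on $A$.*

In particular, a bounded function $u$ on $A$ with $|u(y)-u(z)|\le B|y-z|^\beta$ has an extension that is $(1,r)$-flat on $A$. We also use the following consequence of Rolle's theorem.

(R) *Suppose a function on an interval of length $\ell$ has at least $i+1$ zeros, and its $i$-th derivative is Hölder with exponent $\alpha$ and constant $B$. Then the function is bounded by $B\ell^{i+\alpha}$.*

Fix a smooth function $0\le\chi\le1$ with support in $2Q$ that equals one near $Q$. Fix also a smooth density $\varphi$ with support in $3Q\setminus2Q$.

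**Proof of Lemma 1.** We have

$$T-f(0)=\sum_iw_i\big(\hat f_h(y_i)-f(y_i)\big)+\sum_iw_ig(y_i)-g(0).$$

By Taylor expansion, the first sum has mean at most $CBh^\beta$ in absolute value. The kernels centred at the $y_i$ are nonzero on disjoint sets. Hence its variance is at most $Ln^{-1}h^{-d}\sum_iw_i^2\int K^2\le CB^2/(nNh^d)$. □

**Proof of Lemma 2.** Put $\tilde g=\chi g-\varphi\int\chi g$. This function equals $g$ near $Q$, vanishes outside $3Q$ and has integral zero. Also $\|\tilde g\|_\beta\le CB$ and $n\int\tilde g^2\le CB$.

Recall that $\|f_0\|_\beta<L$ and that $f_0$ is bounded away from zero on $3Q$. So there is $t>0$, depending only on $B,d,\beta,L,f_0$, such that $f_1=f_0+t\tilde g$ lies in the model and $n\int(f_1-f_0)^2/f_0\le1$. The $\chi^2$-divergence between the two product measures is then at most $e-1$. Since $f_1(0)-f_0(0)=tg(0)$, the assertion follows from Le Cam's two-point bound; see Tsybakov (2009), Theorem 2.2. □

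**Proof of Lemma 3.** We may assume $\|g\|_\beta=1$.

(a) Put $v(t)=g(y+t(z-y))$, and let $P$ be its Taylor polynomial of degree $r$ at $0$. On $[0,1]$, all derivatives of $v-P$ up to order $r$ are bounded by $C|y-z|^\beta$. By flatness, the same bound holds for $P',\dots,P^{(k)}$ at $0$ and at $1$.

Since $r<\beta\le2k+1$, the degree of $P'$ is at most $2k-1$. By Hermite interpolation, $P'$ is determined linearly by these $2k$ values. Hence $P'$, and with it $v'$, is bounded by $C|y-z|^\beta$ on $[0,1]$. This gives $|g(y)-g(z)|\le C|y-z|^\beta$. Now sum along chains.

(b) Take a chain from $y$ to $z$. Keep its points in $[y,z]$, add $r+1$ points of $E\cap[y,z]$, and order the resulting set as $y=t_0<\dots<t_M=z$. Then $M\ge r$. Each gap $(t_{i-1},t_i)$ is crossed entirely by some step of the chain. Assign the gap to one such step. Since $t^\beta$ is superadditive, $\sum_i(t_i-t_{i-1})^\beta$ is at most the cost of the chain.

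Applying (R) to $g'$ on a block of $r$ gaps gives

$$\int_{t_i}^{t_{i+r}}|g'|\le(t_{i+r}-t_i)^\beta\le r^{\beta-1}\sum_{l=i+1}^{i+r}(t_l-t_{l-1})^\beta .$$

Each gap lies in at least one and at most $r$ blocks. Sum over the blocks and take the infimum over chains. □

**Proof of Theorem 1.** (a) Let $h=h_n/2$, so that $nh^{2\beta}V(h)<1$. On the closed set $A=E\cup U_h^c$ define $u=(h^\beta-\rho(0,\cdot))_+$ on $E$ and $u=0$ on $U_h^c$. The two definitions agree on the intersection.

We have $|u(y)-u(z)|\le|y-z|^\beta$ on $A$. For $y,z\in E$ this follows from the triangle inequality for $\rho$. For $y\in E_h$ and $z\in U_h^c$ it follows from $|y-z|\ge h$. In the remaining cases both values are zero.

By (W), $u$ has an extension $g$ that is $(1,r)$-flat on $A$, with $\|g\|_\beta\le C$. It vanishes outside $U_h$. Taylor expansion about points of $E_h$ gives $|g|\le Ch^\beta$ on $U_h$. Hence $n\int g^2\le Cnh^{2\beta}V(h)\le C$. Since $g(0)=h^\beta$, Lemma 2 gives (a).

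(b) Let $h=2h_n$, so that $nh^{2\beta}V(h)\ge1$. If $d=1$ and $E_h$ has at most $r$ points, take $N=1$ and $y_1=0$. Otherwise let $y_1,\dots,y_N$ be a maximal $2h$-separated subset of $E_h$. In both cases $V(h)\le CNh^d$.

Let $f$ be in the model and $g=f-f_*$. We claim that $|g(y_i)-g(0)|\le Ch^\beta$ for all $i$. In the first case this is trivial. If $\beta\le2k+1$, it follows from Lemma 3(a). If $d=1$ and $E_h$ has more than $r$ points, choose $y,z\in E_h$ such that $[y,z]$ contains $0$, all $y_i$, and $r+1$ points of $E_h$. Then $\rho(y,z)<2h^\beta$, and Lemma 3(b) applies.

With $w_i=1/N$, Lemma 1 now bounds the risk by $C(h^{2\beta}+1/(nV(h)))\le 2Ch^{2\beta}$.

(c) Put $\delta=n^{-1/(2\beta+1)}$ and $E=\{0\}\cup\{y\in Q:y_d=\delta\}$, where $y_d$ denotes the last coordinate. Since $\beta>1$, the metric $\rho$ vanishes between points of the second set. For $h>\delta$ we thus have $E_h=E$ and $V(h)\ge\delta$. Hence $h_n\le\delta$.

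Put $t=n^{-1/(2\beta+d)}$ and $\eta=\delta/t\le1$, and define

$$g(y)=t^\beta\chi(y/t)P(y_d/t),\qquad P(x)=\int_x^\eta v^k(\eta-v)^k\,dv .$$

Then $\|g\|_\beta\le C$ and $n\int g^2\le C$. The polynomial $P'$ has a zero of order $k$ at $0$, and $P$ has a zero of order $k+1$ at $\eta$. So $g$ is $(1,k)$-flat on $E$. Moreover, $g(0)=ct^\beta\eta^{2k+1}=c\delta^\beta\eta^{2k+1-\beta}$. By Lemma 2,

$$R_n^{1,k}(E)/h_n^{2\beta}\ge c\,\eta^{-2(\beta-2k-1)}.$$

This tends to infinity, because $\eta\to0$ when $d\ge2$. □

**Proof of Theorem 2.** As $h\downarrow0$, the bounded sets $U_h$ decrease to $Z$, because $E$ is closed and $\rho$ is continuous. Hence $V(h)\downarrow|Z|$. If $|Z|=0$, then $n(2h_n)^{2\beta}\ge1/V(2h_n)\to\infty$. If $|Z|>0$, then $nh_n^{2\beta}\le1/|Z|$. The assertions on the risk follow from Theorem 1.

Let $|Z|>0$. For $q$ with $b(q)>0$, put $a=|Z|/b(q)$ and

$$\psi_q=\frac1{I(q)}\Big(\frac1q\mathbf 1_Z-a\frac{\bar q}q\mathbf 1_{E\setminus Z}-a\mathbf 1_{E^c}\Big).$$

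Let $g$ be the difference of two members of the model. By Lemma 3, its restriction to $E$ lies in $\mathcal C$. (For $d=1$, note that $\rho(y,z)=0$ forces $[y,z]\subset E$.) In particular, $g=g(0)$ on $Z$. Since $Z\in\mathcal B$, the definition of $\bar q$ gives $\int_{E\setminus Z}g\bar q/q=\int_{E\setminus Z}g$. Also $\int_{Z^c}g=-g(0)|Z|$, because $\int g=0$. Therefore

$$\int\psi_q\,g=\frac{g(0)}{I(q)}\Big(\int_Z\frac1q+a|Z|\Big)=g(0). \tag{3}$$

Write $\psi=\psi_{f_0}$. Using $\int_{E\setminus Z}\bar f_0^2/f_0=\int_{E\setminus Z}\bar f_0$, we find $\int\psi f_0=0$ and $\int\psi^2f_0=1/I(f_0)$.

We show that $\psi$ is the canonical gradient. Let $\mathcal H$ be the Hilbert space of functions $g$ that are $\mathcal B$-measurable on $E$ and have finite squared norm $\int g^2/f_0$. Let $\mathcal D\subset\mathcal H$ consist of the compactly supported $g$ with $\|g\|_\beta<\infty$ that are $(1,r)$-flat on $E$.

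Polynomials in the functions $\rho(y,\cdot)$, $y\in E$, are Lipschitz for $\rho$. By (W) and multiplication with $\chi$, they are restrictions of members of $\mathcal D$. By the Stone–Weierstrass theorem they are uniformly dense in $\mathcal C$, and hence dense in $L_2(E,\mathcal B)$. Moreover, $\mathcal D$ contains all smooth functions with compact support in $E^c$. It follows that $\mathcal D$ is dense in $\mathcal H$. The functional $\int g$ is continuous on $\mathcal H$, and $\varphi\in\mathcal D$. So $\mathcal D_0=\{g\in\mathcal D:\int g=0\}$ is dense in $\mathcal H_0=\{g\in\mathcal H:\int g=0\}$.

For $g\in\mathcal D_0$ and small $|t|$, the densities $f_0+tg$ lie in the model. This path has score $g/f_0$. By (3), $\psi$ is a gradient of $f\mapsto f(0)$ for these scores. From its definition, $\psi f_0\in\mathcal H_0$. So $\psi$ lies in the closure of the scores in $L_2(f_0)$ and is canonical.

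Use the first $n_1=\lfloor n^{1/2}\rfloor$ observations to form a continuous kernel estimator $\hat q$ that is uniformly consistent on $Q$. With probability tending to one, $\hat q>0$ on $E$ and $b(\hat q)>0$. On this event put

$$\hat T=f_*(0)+\frac1{n-n_1}\sum_{i>n_1}\psi_{\hat q}(X_i)-\int\psi_{\hat q}f_*,$$

and otherwise put $\hat T=0$. By (3), on the same event,

$$\hat T-f_0(0)=\frac1{n-n_1}\sum_{i>n_1}\Big(\psi_{\hat q}(X_i)-\int\psi_{\hat q}f_0\Big).$$

Under $f_0$ we have $\|\psi_{\hat q}-\psi\|_\infty\to0$ in probability. Conditioning on $\hat q$ shows that $\hat T$ is asymptotically linear with influence function $\psi$. It is therefore regular and efficient; see van der Vaart (1998), Section 25.3. □

**Proof of Proposition 1.** Put $\gamma=\beta-j$. Convolve the indicator of $\{\operatorname{dist}(\cdot,E)\le2\}$ with a fixed smooth density supported in the unit ball. The result $g$ equals one near $E$, and it satisfies $\|g\|_\beta\le C$ and $\int g^2\le Cm$. This settles the case $d\gamma>\beta$, and also the case of bounded $m$.

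From now on let $d\gamma\le\beta$, let $m$ be large, and put $H=m^{\gamma/\beta}$. In Steps 1–3 we construct a function $u$ with Lipschitz derivatives of order $j-1$ and the following properties.

(i) $u(0)=1$, $u(z)=0$ for $|z|>3H$, and $\int u^2\le CG(m)$.

(ii) $|D^iu|\le C$ for $i<j$, and $|D^ju|\le CH^{-j/4}$ almost everywhere.

(iii) For distinct $y,z\in E$, we have $|D^ju|\le C|y-z|^\gamma$ almost everywhere in a neighbourhood of the segment $[y,z]$.

Step 4 turns $u$ into the required function $g$.

*Step 1. Splines that avoid the short segments.* Take $d+j-1$ vectors $\xi_i\in\mathbb R^d$, any $d$ of which are linearly independent, with $\sum|\xi_i|\le1$. Let $S$ be the density of $\sum\tau_i\xi_i$, where the $\tau_i$ are independent and uniform on $[-1/2,1/2]$. This is a box spline. It is piecewise polynomial of degree at most $j-1$, with finitely many polyhedral pieces, and it is of class $C^{j-2}$ if $j\ge2$; see de Boor, Höllig and Riemenschneider (1993), Chapter I.

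Hence the distributional derivatives of $S$ up to order $j$ are finite measures. Those of order $j$ are carried by a compact subset $\Sigma$ of the unit ball that lies in finitely many hyperplanes. Being symmetric and log-concave, $S$ is bounded away from zero on some ball $\{|z|\le c_1\}$ with $c_1\le1$.

Write $S_\ell=\ell^{-d}S(\cdot/\ell)$. For a bounded Borel function $v$,

$$|D^i(v*S_\ell)|\le C\ell^{-i}\sup|v|,\qquad 0\le i\le j. \tag{4}$$

If $F$ is open and $v$ vanishes on $F-\ell\Sigma=\{z-\ell w:z\in F,\ w\in\Sigma\}$, then $D^j(v*S_\ell)=0$ on $F$.

Fix a Euclidean minimal spanning tree of $E$. Let $\lambda(\delta)$ be the total length of its edges of length at most $\delta$. We claim that for $0<\delta\le\ell$ there is an open set $F$, containing all segments $[y,z]$ with $y,z\in E$ and $|y-z|\le\delta$, such that $W(\delta,\ell)=F-\ell\Sigma$ satisfies

$$|W(\delta,\ell)|\le C\ell^{d-1}\lambda(\delta)+1. \tag{5}$$

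To see this, delete the edges longer than $\delta$. Points of $E$ at distance at most $\delta$ remain in the same component, since otherwise an exchange of edges would shorten the tree. Consider a component of total length $t$. Let $F'$ be the union of the segments of length at most $\delta$ between its vertices.

If $t\le\ell$, then $F'$ lies in a ball of radius $t$. So $F'-\ell\Sigma$ lies in a ball of radius $2\ell$ and within distance $t$ of a bounded number of hyperplanes. If $t>\ell$, then the component can be traversed by a path of length $2t$. So $F'-\ell\Sigma$ is covered by $Ct/\ell$ balls of radius $3\ell$. In both cases $|F'-\ell\Sigma|\le Ct\ell^{d-1}$.

Now sum over the components. The sets involved are compact, so we can take for $F$ a sufficiently small neighbourhood of the union of the sets $F'$. This proves (5).

*Step 2. One scale.* Put $\delta_0=c_2H/m$. Since $\lambda(\delta_0)\le m\delta_0$, we get $|W(\delta_0,H)|\le Cc_2H^d+1$. For a small constant $c_2$ and large $m$, this is at most half the volume of the ball $\{|z|\le c_1H\}$. Let $v$ be the indicator of this ball with $W(\delta_0,H)$ removed. Then $(v*S_H)(0)\ge c$. Define

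$$u_0=\frac{v*S_H}{(v*S_H)(0)}.$$

We have $u_0(0)=1$ and $u_0(z)=0$ for $|z|>2H$. By (4), $|D^iu_0|\le CH^{-i}$ for $i\le j$.

The function $u_0$ satisfies (iii). Indeed, if $|y-z|\le\delta_0$, then $D^ju_0=0$ near $[y,z]$. If $|y-z|>\delta_0$, we use $H^{-j}=(H/m)^\gamma\le C|y-z|^\gamma$.

When $d\gamma<\beta$, we have $\int u_0^2\le CH^d=CG(m)$, so $u=u_0$ satisfies (i)–(iii).

*Step 3. The critical case.* Let $d\gamma=\beta$. Then $d\ge2$, $j=(d-1)\gamma$ and $H^d=m$. We subtract from $u_0$ an average of approximations to it that vanish at $0$.

Let $\ell$ range over the powers of two in $[H^{1/4},H^{1/2}]$. Their number is $p\asymp\log m$. Put

$$\delta_\ell=p^{-1/\gamma}\ell^{1-d},\qquad W_\ell=W(\delta_\ell,\ell)\cup\{|z|\le\ell\},$$

$$u_\ell=(u_0\mathbf 1_{W_\ell^c})*S_\ell,\qquad u=u_0-\frac1p\sum_\ell u_\ell .$$

Each $u_\ell$ vanishes at $0$ and for $|z|>3H$. Property (ii) follows from (4).

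For (iii), note that $p^{-1}|D^ju_\ell|\le C\ell^{-j}/p=C\delta_\ell^\gamma$, and that $D^ju_\ell=0$ near $[y,z]$ if $|y-z|\le\delta_\ell$. The numbers $\delta_\ell$ form a geometric sequence with ratio $2^{1-d}\le1/2$. Hence, near $[y,z]$,

$$|D^ju|\le C|y-z|^\gamma+C\sum_{\ell:\,\delta_\ell<|y-z|}\delta_\ell^\gamma\le C|y-z|^\gamma .$$

It remains to bound $\int u^2$. The function $u_0$ has Lipschitz constant at most $C/H$, so $\int(u_0-u_0*S_\ell)^2\le C(\ell/H)^2H^d\le CH^{d-1}$. Convolution with $S_\ell$ is a contraction in $L_2$, so $\int(u_0*S_\ell-u_\ell)^2\le C|W_\ell|$. With (5) and $\ell^d\le H^{d-1}$ we obtain

$$\int(u_0-u_\ell)^2\le CH^{d-1}+C\ell^{d-1}\lambda(\delta_\ell).$$

The key point is that each edge $e$ of the spanning tree, of length $|e|$, contributes essentially at one scale only:

$$\sum_\ell\ell^{d-1}\lambda(\delta_\ell)=p^{-1/\gamma}\sum_e\ \sum_{\ell:\,\delta_\ell\ge|e|}\frac{|e|}{\delta_\ell}\le2mp^{-1/\gamma}.$$

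By convexity,

$$\int u^2\le\frac1p\sum_\ell\int(u_0-u_\ell)^2\le Cm^{1-1/d}+Cmp^{-1-1/\gamma}\le CG(m).$$

So (i)–(iii) hold in this case too.

*Step 4. Smoothing.* Put $\varepsilon=H^{-j/(4\gamma)}\le1$, so that $|D^ju|\le C\varepsilon^\gamma$. Let $A_1$ be a maximal $\varepsilon$-separated subset of $\{\operatorname{dist}(\cdot,E)\ge\varepsilon\}$. Put $A_2=\{|z|\ge3H+2\}$ and $A=E\cup A_1\cup A_2$.

Property (iii) holds for all distinct $y,z\in A$. This is clear if $|y-z|\ge\varepsilon$. Otherwise, either both points lie in $E$, or one lies in $A_2$ and $u$ vanishes near $[y,z]$.

Let $P_y$ be the Taylor polynomial of $u$ of degree $j-1$ at $y\in A$. Taylor's formula along $[y,z]$ gives

$$|D^\nu(P_y-P_z)(z)|\le C|y-z|^{j-|\nu|+\gamma}=C|y-z|^{\beta-|\nu|},\qquad|\nu|<j .$$

For $|\nu|\ge j$ the left side is zero. By (W) there is $g$ with $\|g\|_\beta\le C$ whose Taylor polynomials of degree $r$ on $A$ are the $P_y$. In particular, $g$ is $(j,r)$-flat on $E$, $g(0)=1$, and $g=0$ on $A_2$.

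Every point lies within $\varepsilon$ of some $y\in A$. At such a point, both $g$ and $u$ differ from $P_y$ by at most $C\varepsilon^\beta$. Hence $\int(g-u)^2\le CH^d\varepsilon^{2\beta}$. This is at most $CG(m)$ in both cases, because $\varepsilon$ is a negative power of $m$. □

**Proof of Theorem 3.** For the lower bound, let $E$ be a constraint set with at most $m$ points. Put $h=(nG(m))^{-1/(2\beta+d)}$, which is bounded by a constant. Let $g$ be the function from Proposition 1 for the set $E/h$. Lemma 2, applied to $h^\beta g(\cdot/h)$, gives $R_n^{j,k}(E)\ge ch^{2\beta}$. Applied to $n^{-1/2}\chi$, it gives $R_n^{j,k}(E)\ge c/n$.

For the upper bound we may take $k=j$. Again put $\gamma=\beta-j$. Let $p\ge1$ be an integer, let $N=2^{dp}$, and let $0<h\le2^{-p}$. Subdivide the cube $[-2^ph,2^ph]^d\subset Q$ dyadically. At level $i=0,\dots,p$ there are $N2^{-di}$ cubes of side $2^{i+1}h$. The centres $y_1,\dots,y_N$ at level $0$ are $2h$-separated, and the centre at level $p$ is $0$.

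For $i<p$, join the centre of each cube at level $i$ to the centre of its parent. This segment has length $\ell_i=d^{1/2}2^ih$. Divide it into

$$M_i=r\big\lceil(2^{i\beta}/a_i)^{1/\gamma}\big\rceil$$

equal parts, where the numbers $a_i\in(0,1]$ are specified below. Let $E$ consist of all division points, including the endpoints. With $\theta=\beta/\gamma-d$, the number of points satisfies

$$\#E\le CN\sum_{i=0}^{p-1}2^{i\theta}a_i^{-1/\gamma}.$$

We choose the $a_i$ as follows.

- If $\theta<0$, take $a_i=2^{i\theta\gamma/2}$. Then $\#E\le CN$.
- If $\theta=0$, take $a_i=1/p$. Then $\#E\le CNp^{1+1/\gamma}$.
- If $\theta>0$, take $a_i=2^{-(p-i)\theta\gamma/2}$. Then $\#E\le CN^{\beta/(d\gamma)}$.

In each case $\sum_ia_i\le C$, and there is a constant $c_0$ such that $\#E\le m$ whenever $N\le c_0G(m)$.

Let $f\in\mathcal F_{j,j}(E)$ and $g=f-f_*$. Apply (R) to the derivatives of $g$ of order $j$, restricted to $r$ consecutive parts of a segment. On every segment at level $i$ this gives $|D^jg|\le C(\ell_i/M_i)^\gamma$.

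Let $P_z$ be the Taylor polynomial of $g$ of degree $j-1$ at $z$. When $P_z(y)$ is differentiated with respect to $z$, all terms cancel except those with derivatives of order $j$. Thus

$$|\nabla_zP_z(y)|\le C|y-z|^{j-1}|D^jg(z)|.$$

Let $y$ be one of $y_1,\dots,y_N$, and integrate along the path from $0$ to $y$ in the tree. On the segment at level $i$ we have $|y-z|\le2\ell_i$. Since $P_y(y)=g(y)$,

$$|g(y)-P_0(y)|\le C\sum_{i<p}\ell_i^{\,j}(\ell_i/M_i)^\gamma\le Ch^\beta\sum_{i<p}a_i\le Ch^\beta. \tag{6}$$

Next we choose weights that reproduce $P_0$. Let $v$ be the vector of monomials of degree less than $j$. Put $z_i=y_i/(2^ph)$ and $\Gamma=N^{-1}\sum_iv(z_i)v(z_i)^\top$. As $p\to\infty$, the matrix $\Gamma$ converges to the positive definite Gram matrix of $v$ under the uniform distribution on $Q$. So there is a constant $p_0\ge1$ such that, for $p\ge p_0$, the weights

$$w_i=N^{-1}v(0)^\top\Gamma^{-1}v(z_i)$$

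satisfy $|w_i|\le C/N$. They also satisfy $\sum_iw_iP_0(y_i)=P_0(0)=g(0)$. By (6) and Lemma 1, the estimator (2) has risk at most $C(h^{2\beta}+1/(nNh^d))$.

Finally put $N_*=\min\{c_0G(m),\,n^{d/(2\beta)}\}$. The asserted order of the risk is that of $(nN_*)^{-2\beta/(2\beta+d)}$. If $N_*<2^{dp_0}$, the ordinary kernel estimator attains it, with $E=\{0\}$. Otherwise let $N=2^{dp}$ be the largest power of $2^d$ not exceeding $N_*$, and take $h=(nN)^{-1/(2\beta+d)}$. Then $Nh^d\le1$, that is, $h\le2^{-p}$. The construction above applies and uses at most $m$ points. Its risk is at most $C(nN)^{-2\beta/(2\beta+d)}$, and $N\asymp N_*$. □
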